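\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\vd}[1]{\dot{\mathbf{#1}}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\rb}{\overline{r}}

\begin{document}

\title{A Short Proof of Connectivity Preservation for Swarm Teleoperation With Bounded Time-Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A swarm with limited communication range can lose links when an operator pulls one robot and the others react to outdated positions. Yang, Shi and Constantinescu proved that proportional plus damping control with suitable gains prevents this for an Euler-Lagrange swarm that starts at rest, strictly within range, on a tree network, provided that the force and the delays are bounded. This paper gives a shorter proof for the same controller and the same gain conditions. One exponentially weighted integration of the power balance replaces both Lyapunov-Krasovskii terms of the original proof, and the Cauchy-Schwarz inequality replaces its edge-Laplacian analysis. The argument applies to every connected undirected network, with the number of links entering the initial energy condition. It also yields the delay-free theorem and an exponential input-to-state stability estimate for the admissible initial states and forces. A scaling argument shows that constant gains can always meet the conditions.
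\end{abstract}

\section{Introduction}\label{sec:intro}

Robots that communicate over a limited range must stay close to their neighbours while they coordinate. Potentials of the inter-robot distances enforce this constraint for single integrators~\cite{Ji2007}, also under bounded additional inputs~\cite{Boskos2015}, and for double integrators~\cite{Su2010}. When the communications are delayed, sufficient damping stabilizes bilateral teleoperators~\cite{Nuno2009}, synchronizes Euler-Lagrange~(EL) networks~\cite{Nuno2013}, and preserves the links of unforced EL networks~\cite{Yang2018Delay}.

In a teleoperated swarm, the operator can supply energy indefinitely, so the stored energy need not decrease. Existing designs preserve the connectivity of a layer of virtual points~\cite{Lee2013}, or of a delay-free tree of EL robots~\cite{Yang2018Tree}. A later multi-user design also works with a tree~\cite{Yang2022}. The result studied here is~\cite[Theorem~2]{Yang2019}, which preserves all links of a tree of EL robots, initially at rest, under both a bounded operator force and bounded time-varying delays.

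The proof in~\cite{Yang2019}, the only one known to the present author, is built as follows. A factorization of a state-dependent Laplacian and the spectrum of the edge Laplacian of the tree relate the link energy to the coupling forces. Separate computations bound the dynamic mismatches and the delay-induced distortions. A double-integral Lyapunov-Krasovskii term then compensates the distortions, and a single-integral term limits the motion of a robot while its message is in transit. Input-to-state stability~(ISS) follows from the criterion of~\cite{Pepe2006}.

This paper shortens the proof through two observations. First, the energy dissipated by the dampers, weighted exponentially in time, does the work of both Lyapunov-Krasovskii terms. Its increment over a delay window bounds the distance that a robot travels in that window, and these increments telescope under integration. Second, pairing the coupling forces with the positions relative to the centroid bounds the link energy directly. This gives the constant of~\cite{Yang2019} and does not need a tree.

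The tools behind these observations are known. The controller, the storage function, its power balance and the weights in Young's inequality come from~\cite{Yang2018Tree,Yang2019}, which combine a bounded potential as in~\cite{Su2010} with a sliding variable as in~\cite{Slotine1987}. Bounding integrated delay terms by $\mathcal{L}_{2}$ norms of velocities is the method of~\cite{Nuno2009}, applied to unforced connectivity preservation in~\cite{Yang2018Delay}. Exponential weighting is classical~\cite{Desoer1975}. The link energy bound adapts the standard derivation of a Polyak-{\L}ojasiewicz inequality from convexity and quadratic growth~\cite{Karimi2016}, and~\cite{Boskos2015} gives a related gradient bound on connected graphs.

For swarms that start at rest and strictly within range, with bounded force and delays, the paper contributes: (i)~a short, self-contained proof of~\cite[Theorem~2]{Yang2019} with no loss in any constant; (ii)~its extension from trees to connected undirected networks; (iii)~the delay-free and ISS results of~\cite{Yang2019} as consequences of the same estimate; and (iv)~a proof that constant gains can satisfy the hypotheses.

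\section{Problem Formulation}\label{sec:problem}

The setting and notation follow~\cite{Yang2019}. The swarm consists of $N\geq 2$ slaves with positions $\vb{x}_{i}\in\mathbb{R}^{n}$ and dynamics:
\begin{equation}\label{eq:el}
\vb{M}_{i}(\vb{x}_{i})\ddot{\vb{x}}_{i}+\vb{C}_{i}(\vb{x}_{i},\vd{x}_{i})\vd{x}_{i}=\vb{u}_{i}+\varrho_{i}\vb{f}.
\end{equation}
Here $\vb{u}_{i}$ is the control, $\vb{f}$ is the operator force, $\varrho_{1}=1$, and $\varrho_{i}=0$ for $i\neq 1$. The matrices $\vb{M}_{i}$ are continuously differentiable, the matrices $\vb{C}_{i}$ are continuous, and:
\begin{enumerate}[label=P.\arabic*]
\item\label{P1} $\vb{M}_{i}$ is symmetric and $\lambda_{i1}\vb{I}\preceq\vb{M}_{i}\preceq\lambda_{i2}\vb{I}$ with $\lambda_{i1}>0$;
\item\label{P2} $\vd{M}_{i}-2\vb{C}_{i}$ is skew-symmetric;
\item\label{P3} $\|\vb{C}_{i}(\vb{x},\vb{y})\vb{z}\|\leq c_{i}\|\vb{y}\|\|\vb{z}\|$ for all $\vb{x},\vb{y},\vb{z}$.
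\end{enumerate}

The initial links form an undirected graph $\mathcal{G}$ with edge set $\mathcal{E}$, $m=|\mathcal{E}|$ edges and neighbourhoods $\mathcal{N}_{i}$. Below, $\sum_{\mathcal{E}}$ counts each edge once, and $\sum_{i,j}$ stands for $\sum_{i=1}^{N}\sum_{j\in\mathcal{N}_{i}}$. Messages from slave $j$ reach slave $i$ with delay $T_{ji}(t)$. The true and the measured displacements are:
\begin{equation*}
\vb{x}_{ij}=\vb{x}_{i}(t)-\vb{x}_{j}(t),\qquad \vb{x}^{d}_{ij}=\vb{x}_{i}(t)-\vb{x}_{j}(t-T_{ji}(t)).
\end{equation*}
Given the communication radius $r$, the link $(i,j)\in\mathcal{E}$ is available at time $t$ if $\|\vb{x}^{d}_{ij}\|<r$ and $\|\vb{x}^{d}_{ji}\|<r$.

The only fact needed from graph theory is the Rayleigh characterization of the second smallest eigenvalue $\lambda_{L}$ of the unweighted Laplacian~\cite{Mesbahi2010}, applied to each coordinate.
\begin{enumerate}[label=L.\arabic*]
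\item\label{L1} If $\mathcal{G}$ is connected, then $\lambda_{L}>0$, and any $\vb{x}_{1},\dots,\vb{x}_{N}$ with mean $\overline{\vb{x}}$ satisfy $\lambda_{L}\sum_{i}\|\vb{x}_{i}-\overline{\vb{x}}\|^{2}\leq\sum_{\mathcal{E}}\|\vb{x}_{ij}\|^{2}$.
\end{enumerate}

\begin{assumption}\label{a1}
$\mathcal{G}$ is connected, and there is $\epsilon>0$ such that $\|\vb{x}_{ij}(0)\|<\hat{r}=r-\epsilon$ on every edge.
\end{assumption}
\begin{assumption}\label{a2}
$\vb{f}$ is measurable and $\|\vb{f}(t)\|\leq\overline{f}$.
\end{assumption}
\begin{assumption}\label{a3}
The delays are measurable and $0\leq T_{ij}(t)\leq\Tb_{ij}$. The largest $\Tb_{ij}$ is denoted by $\Tb$.
\end{assumption}
\begin{assumption}\label{a4}
$\vd{x}_{i}=\vb{0}$ on $[-\Tb_{ij},0]$ for all $i$ and $j\in\mathcal{N}_{i}$.
\end{assumption}

\begin{remark}
These are the assumptions of~\cite{Yang2019}, except that $\mathcal{G}$ may contain cycles. As usual, a solution has locally absolutely continuous velocities and satisfies~\eqref{eq:el} almost everywhere.
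\end{remark}

\begin{problem}\label{prob}
Under Assumptions~\ref{a1}-\ref{a4}, use local velocities and delayed neighbour positions to:
\begin{enumerate}
\item[1.] keep all velocities and inter-slave distances bounded;
\item[2.] drive them to zero when $\vb{f}=\vb{0}$;
\item[3.] keep every link in $\mathcal{E}$ available at all times.
\end{enumerate}
\end{problem}

\section{Main Results}\label{sec:main}

This section starts with three elementary estimates. It combines them to prove connectivity preservation for the time-delay swarm, and then reads the delay-free and ISS results off the same computation.

\subsection{Bounds on Link Energy and Delayed Motion}

Let $P,Q>0$, $R=r^{2}+Q$ and $h(\vb{z})=R-\|\vb{z}\|^{2}$, so that $Q\leq h(\vb{z})\leq R$ for $\|\vb{z}\|\leq r$. The link potential, which is strictly increasing on $[0,r]$, and its gradient $\vb{g}$ are:
\begin{equation*}
\psi(\|\vb{z}\|)=\frac{P\|\vb{z}\|^{2}}{h(\vb{z})},\quad \vb{g}(\vb{z})=w(\vb{z})\vb{z},\quad w(\vb{z})=\frac{2PR}{h(\vb{z})^{2}}.
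\end{equation*}
The total link energy and its gradient with respect to $\vb{x}_{i}$ are:
\begin{equation*}
V_{p}=\sum_{\mathcal{E}}\psi(\|\vb{x}_{ij}\|),\qquad \bm{\theta}_{i}=\sum_{j\in\mathcal{N}_{i}}\vb{g}(\vb{x}_{ij}).
\end{equation*}

\begin{lemma}\label{lem:pl}
If $\mathcal{G}$ is connected and $\|\vb{x}_{ij}\|\leq r$ on every edge, then $\sum_{i}\|\bm{\theta}_{i}\|^{2}\geq 4\lambda_{L}PV_{p}/R$.
\end{lemma}
\begin{proof}
The bound $h\leq R$ gives $\vb{z}\tr\vb{g}(\vb{z})\geq 2\psi(\|\vb{z}\|)$ and $\|\vb{z}\|^{2}\leq R\psi(\|\vb{z}\|)/P$. Since $\vb{g}$ is odd:
\begin{equation*}
2V_{p}\leq\sum_{\mathcal{E}}\vb{x}_{ij}\tr\vb{g}(\vb{x}_{ij})=\sum_{i}(\vb{x}_{i}-\overline{\vb{x}})\tr\bm{\theta}_{i}.
\end{equation*}
The Cauchy-Schwarz inequality and~\ref{L1} then give $4V_{p}^{2}\leq\frac{RV_{p}}{\lambda_{L}P}\sum_{i}\|\bm{\theta}_{i}\|^{2}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:secant}
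If $\|\vb{z}\|,\|\vb{y}\|\leq r$, then:
\begin{gather*}
\|\vb{g}(\vb{z})-\vb{g}(\vb{y})\|\leq\big(w(\vb{y})+q(\vb{z},\vb{y})\big)\|\vb{z}-\vb{y}\|,\\
q(\vb{z},\vb{y})=\frac{2PR\,(h(\vb{z})+h(\vb{y}))}{h(\vb{z})^{2}h(\vb{y})^{2}}\big(\|\vb{z}\|+\|\vb{y}\|\big)\|\vb{z}\|.
\end{gather*}
\end{lemma}
\begin{proof}
Write $\vb{g}(\vb{z})-\vb{g}(\vb{y})=w(\vb{y})(\vb{z}-\vb{y})+(w(\vb{z})-w(\vb{y}))\vb{z}$, and use $|h(\vb{y})-h(\vb{z})|\leq(\|\vb{z}\|+\|\vb{y}\|)\|\vb{z}-\vb{y}\|$.
\end{proof}

For $\rho>0$ and $j\in\mathcal{N}_{i}$, define the distance that slave $i$ travels in a delay window, and its weighted dissipation:
\begin{equation*}
d_{ij}(t)=\int_{t-\Tb_{ij}}^{t}\|\vd{x}_{i}\|\,d\tau,\qquad J_{i}(t)=\int_{0}^{t}e^{\rho\tau}\|\vd{x}_{i}\|^{2}d\tau,
\end{equation*}
with $J_{i}(t)=0$ for $t\leq 0$. The next lemma takes the place of both Lyapunov-Krasovskii terms.

\begin{lemma}\label{lem:window}
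Under Assumption~\ref{a4}, for $t\geq 0$:
\begin{align}
e^{\rho(t-\Tb_{ij})}d_{ij}(t)^{2}&\leq\Tb_{ij}J_{i}(t),\label{eq:point}\\
\int_{0}^{t}e^{\rho(\tau-\Tb_{ij})}d_{ij}(\tau)^{2}d\tau&\leq\Tb_{ij}^{2}J_{i}(t).\label{eq:int}
\end{align}
\end{lemma}
\begin{proof}
By the Cauchy-Schwarz inequality:
\begin{equation*}
e^{\rho(t-\Tb_{ij})}d_{ij}(t)^{2}\leq\Tb_{ij}\big(J_{i}(t)-J_{i}(t-\Tb_{ij})\big),
\end{equation*}
which implies~\eqref{eq:point}. The integral of the right side over $[0,t]$ telescopes to $\Tb_{ij}\int_{t-\Tb_{ij}}^{t}J_{i}\,d\tau$. As $J_{i}$ is nondecreasing, \eqref{eq:int} follows.
\end{proof}

\subsection{Time-Delay Slave Swarm}

The controller of~\cite{Yang2019}, with positive $\sigma$, $B$, $D$ and $K_{i}(t)$, is:
\begin{equation}\label{eq:u}
\vb{u}_{i}=-\big(\sigma K_{i}(t)+B\big)\hat{\bm{\theta}}_{i}-\big(K_{i}(t)+D\big)\vd{x}_{i},
\end{equation}
where $\hat{\bm{\theta}}_{i}=\sum_{j\in\mathcal{N}_{i}}\vb{g}(\vb{x}^{d}_{ij})$. Because $\|\vb{x}_{ij}-\vb{x}^{d}_{ij}\|\leq d_{ji}$, all links are available, and~\eqref{eq:u} can be applied, as long as:
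\begin{equation}\label{eq:safe}
\|\vb{x}_{ij}(t)\|+d_{ji}(t)<r\quad\text{for all } i \text{ and } j\in\mathcal{N}_{i}.
\end{equation}
In the variables $\vb{s}_{i}=\vd{x}_{i}+\sigma\bm{\theta}_{i}$, the closed loop then reads:
\begin{gather*}
\vb{M}_{i}\vd{s}_{i}+\vb{C}_{i}\vb{s}_{i}=\vb{p}_{i}-K_{i}\vb{s}_{i}-D\vd{x}_{i}-B\bm{\theta}_{i},\\
\vb{p}_{i}=\varrho_{i}\vb{f}+\sigma(\vb{M}_{i}\dot{\bm{\theta}}_{i}+\vb{C}_{i}\bm{\theta}_{i})+(\sigma K_{i}+B)(\bm{\theta}_{i}-\hat{\bm{\theta}}_{i}).
\end{gather*}
Let $b=B+\sigma D$, and take the storage function:
\begin{equation*}
V=\frac{1}{2}\sum_{i}\vb{s}_{i}\tr\vb{M}_{i}\vb{s}_{i}+bV_{p}.
\end{equation*}
The cross terms of $\sum_{i}\vb{s}_{i}\tr(D\vd{x}_{i}+B\bm{\theta}_{i})$ add up to $b\sum_{i}\bm{\theta}_{i}\tr\vd{x}_{i}=b\dot{V}_{p}$. Hence~\ref{P2} gives the power balance:
\begin{equation}\label{eq:power}
\dot{V}=\sum_{i}\Big(\vb{s}_{i}\tr\vb{p}_{i}-K_{i}\|\vb{s}_{i}\|^{2}-D\|\vd{x}_{i}\|^{2}-\sigma B\|\bm{\theta}_{i}\|^{2}\Big).
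\end{equation}

To state the gain conditions, fix positive $\eta_{i}$, $\gamma_{i}$, $\zeta_{i}$ and $\Upsilon$, write $w_{ij}=w(\vb{x}_{ij})$ and $q_{ij}=q(\vb{x}_{ij},\vb{x}_{ij})$, and set:
\begin{align*}
\Lambda_{ij1}&=\frac{\lambda_{i2}^{2}q_{ij}^{2}}{4\eta_{i}}+\frac{\lambda_{i2}^{2}w_{ij}^{2}}{4\gamma_{i}}+\frac{c_{i}^{2}w_{ij}^{2}\|\vb{x}_{ij}\|^{2}}{8\zeta_{i}},\\
\Lambda_{ij2}&=w(\vb{x}^{d}_{ij})+q(\vb{x}_{ij},\vb{x}^{d}_{ij}).
\end{align*}

\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}-\ref{a4} hold. Let $0<\kappa<1$, $\rb=r-\kappa\epsilon$, $0<\rho\leq 4\sigma\lambda_{L}PB/(Rb)$, and:
\begin{equation*}
\Omega=\frac{b\,\psi(\rb)e^{\rho\Tb}}{\kappa^{2}\epsilon^{2}},\qquad
\Delta=\sum_{i}\frac{\lambda_{i2}\|\vb{s}_{i}(0)\|^{2}}{2b}+\frac{\overline{f}^{2}}{\rho b}.
\end{equation*}
Suppose that:
\begin{equation}\label{eq:c0}
m\psi(\hat{r})+\Delta<\psi(\rb),
\end{equation}
and that, for every $i$ and as long as~\eqref{eq:safe} holds:
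\begin{align}
K_{i}\geq{}&\frac{\rho\lambda_{i2}}{2}+\frac{\varrho_{i}}{4}+\sum_{j\in\mathcal{N}_{i}}\sigma\Lambda_{ij1}\notag\\
&+\frac{(\sigma K_{i}+B)^{2}}{4\Upsilon}\sum_{j\in\mathcal{N}_{i}}\Lambda_{ij2}^{2}e^{\rho\Tb_{ji}},\label{eq:cK}\\
D\geq{}&\sum_{j\in\mathcal{N}_{i}}2\sigma(\eta_{i}+\gamma_{i}+\zeta_{i}+\eta_{j}+\gamma_{j})\notag\\
&+\sum_{j\in\mathcal{N}_{i}}\big(\Upsilon\Tb_{ij}^{2}+\Omega\Tb_{ij}\big).\label{eq:cD}
\end{align}
Then every solution of~\eqref{eq:el} with the control~\eqref{eq:u} satisfies, at every $t\geq 0$ at which it is defined:
\begin{equation}\label{eq:main}
\sum_{\mathcal{E}}\frac{\psi(\|\vb{x}_{ij}\|)}{\psi(\rb)}+\sum_{i,j}\frac{d_{ij}^{2}}{\kappa^{2}\epsilon^{2}}\leq\frac{m\psi(\hat{r})+\Delta}{\psi(\rb)}<1.
\end{equation}
Moreover, $\|\vb{x}_{ij}\|<\rb$ and $d_{ji}<\kappa\epsilon$ for all $i$ and $j\in\mathcal{N}_{i}$, so no link in $\mathcal{E}$ is ever lost.
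\end{theorem}

\begin{proof}
Condition~\eqref{eq:safe} holds at $t=0$. Let $[0,t_{1})$ be the largest interval on which the solution is defined and satisfies it, and work on this interval.

Lemma~\ref{lem:secant} gives $\|\bm{\theta}_{i}-\hat{\bm{\theta}}_{i}\|\leq\sum_{j\in\mathcal{N}_{i}}\Lambda_{ij2}d_{ji}$. Applied to difference quotients, it also gives $\|\dot{\bm{\theta}}_{i}\|\leq\sum_{j\in\mathcal{N}_{i}}(q_{ij}+w_{ij})\|\vd{x}_{ij}\|$. By~\ref{P1} and~\ref{P3}, $\|\vb{p}_{i}\|$ is therefore at most the sum of the products $a\xi$ in the following list, whose last four rows occur once for each $j\in\mathcal{N}_{i}$:
\begin{equation}\label{eq:list}
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
a&\xi&\mu\\\hline
\varrho_{i}&\varrho_{i}\|\vb{f}\|&1\\
\sigma\lambda_{i2}q_{ij}&\|\vd{x}_{ij}\|&\sigma\eta_{i}\\
\sigma\lambda_{i2}w_{ij}&\|\vd{x}_{ij}\|&\sigma\gamma_{i}\\
\sigma c_{i}w_{ij}\|\vb{x}_{ij}\|&\|\vd{x}_{i}\|&2\sigma\zeta_{i}\\
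(\sigma K_{i}+B)\Lambda_{ij2}&d_{ji}&\Upsilon e^{-\rho\Tb_{ji}}
\end{array}
\end{equation}
With the listed weights $\mu$, condition~\eqref{eq:cK} says exactly that $\sum a^{2}/(4\mu)\leq K_{i}-\rho\lambda_{i2}/2$. Young's inequality $\|\vb{s}_{i}\|a\xi\leq a^{2}\|\vb{s}_{i}\|^{2}/(4\mu)+\mu\xi^{2}$ thus yields:
\begin{equation*}
\vb{s}_{i}\tr\vb{p}_{i}-K_{i}\|\vb{s}_{i}\|^{2}\leq-\frac{\rho\lambda_{i2}}{2}\|\vb{s}_{i}\|^{2}+\sum\mu\xi^{2}.
\end{equation*}
Property~\ref{P1}, Lemma~\ref{lem:pl} and the bound on $\rho$ give:
\begin{equation*}
\sum_{i}\Big(\frac{\rho\lambda_{i2}}{2}\|\vb{s}_{i}\|^{2}+\sigma B\|\bm{\theta}_{i}\|^{2}\Big)\geq\rho V.
\end{equation*}
Insert both bounds in~\eqref{eq:power}. Since $\|\vd{x}_{ij}\|^{2}\leq 2\|\vd{x}_{i}\|^{2}+2\|\vd{x}_{j}\|^{2}$, the three middle rows of~\eqref{eq:list}, summed over all slaves, contribute at most the first sum in~\eqref{eq:cD} to the coefficient of $\|\vd{x}_{i}\|^{2}$. Hence, almost everywhere:
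\begin{align*}
\dot{V}+\rho V\leq{}&\|\vb{f}\|^{2}-\Omega\sum_{i,j}\Tb_{ij}\|\vd{x}_{i}\|^{2}\\
&+\Upsilon\sum_{i,j}\Big(e^{-\rho\Tb_{ij}}d_{ij}^{2}-\Tb_{ij}^{2}\|\vd{x}_{i}\|^{2}\Big).
\end{align*}

Multiply by $e^{\rho t}$ and integrate. By~\eqref{eq:int}, the second line has a nonpositive integral, so:
\begin{equation*}
e^{\rho t}V(t)+\Omega\sum_{i,j}\Tb_{ij}J_{i}(t)\leq V(0)+\int_{0}^{t}e^{\rho\tau}\|\vb{f}\|^{2}d\tau.
\end{equation*}
By~\eqref{eq:point}, this implies:
\begin{equation}\label{eq:energy}
V(t)+\Omega e^{-\rho\Tb}\sum_{i,j}d_{ij}^{2}\leq e^{-\rho t}V(0)+\frac{1}{\rho}\sup_{[0,t]}\|\vb{f}\|^{2}.
\end{equation}
The right side is at most $b\,(m\psi(\hat{r})+\Delta)$, and $V\geq bV_{p}$. Division by $b\,\psi(\rb)$ proves~\eqref{eq:main} on $[0,t_{1})$.

All terms on the left of~\eqref{eq:main} are nonnegative, so each is below one, that is, $\|\vb{x}_{ij}\|<\rb$ and $d_{ji}<\kappa\epsilon$. If the solution were defined at $t_{1}$, then~\eqref{eq:main} and these two bounds would hold there by continuity. As $\rb+\kappa\epsilon=r$, condition~\eqref{eq:safe} would hold at $t_{1}$ too, contrary to the choice of the interval.
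\end{proof}

\begin{remark}\label{rem:same}
Theorem~\ref{thm} contains~\cite[Theorem~2]{Yang2019}. Since $q_{ij}=8PR\|\vb{x}_{ij}\|^{2}/h(\vb{x}_{ij})^{3}$, the quantities $\Lambda_{ij1}$, $\Lambda_{ij2}$, $\Omega$ and $\Delta$ coincide with those of~\cite{Yang2019}, where $\rho$ takes its largest allowed value. Conditions~\eqref{eq:cK} and~\eqref{eq:cD} are the inequalities $\widetilde{K}_{i}\geq\rho\lambda_{i2}/2$ and $\widetilde{D}_{i}\geq 0$ of~\cite[(38)]{Yang2019}. For a tree, $m=N-1$, and the constant $\omega_{3}$ of~\cite[(4)]{Yang2019} equals:
\begin{equation*}
(R-\rb^{2})(R-\hat{r}^{2})\big(\psi(\rb)-m\psi(\hat{r})-\Delta\big),
\end{equation*}
so~\eqref{eq:c0} is the condition $\omega_{3}>0$. Lastly, $\|\vb{x}_{j}(t)-\vb{x}_{j}(t+\delta)\|\leq d_{ji}(t)$ for $-\Tb_{ji}\leq\delta\leq 0$. The conclusion therefore gives the invariance of the sets $\mathcal{S}_{i}(t)$ in~\cite[(28)]{Yang2019}.
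\end{remark}

\begin{remark}\label{rem:global}
Suppose that each $K_{i}$ is a continuous function of the measured displacements, as are constant gains and the updating law~\cite[(47)]{Yang2019}. Then solutions exist for all $t\geq 0$. Indeed, \eqref{eq:energy} bounds the velocities, and~\eqref{eq:main} keeps the measured distances below $r$ by a fixed margin. On a bounded time interval, the positions and accelerations are then bounded as well. The state thus has a limit at any finite endpoint, and the Carath\'eodory existence theorem~\cite[Ch.~2]{Hale1993} continues the solution past it.
\end{remark}

Conditions~\eqref{eq:cK} and~\eqref{eq:cD} have gains on both sides. The following scaling shows that they are feasible.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1}-\ref{a4}, the hypotheses of Theorem~\ref{thm} can be met by a control with constant gains, of the form $\vb{u}_{i}=-2D(\sigma\hat{\bm{\theta}}_{i}+\vd{x}_{i})$.
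\end{proposition}
\begin{proof}
Take $P=\eta_{i}=\gamma_{i}=\zeta_{i}=1$. As $\kappa,Q\to 0$, $\psi(\rb)$ diverges and $\psi(\hat{r})$ stays bounded, so fix $\kappa$ and $Q$ with $m\psi(\hat{r})<\psi(\rb)$. Set $K_{i}=D$ and $B=\Upsilon=\sigma D$. Then $b=2\sigma D$, and $\rho=2\sigma\lambda_{L}/R$ is allowed.

Each right side in~\eqref{eq:cK}-\eqref{eq:cD} now has the form $A+A'\sigma D$, with $A$ and $A'$ independent of $D$. Because $h\geq Q$, one constant $c\geq 1$ bounds all these coefficients for $\sigma\leq 1$ and $\|\vb{x}_{ij}\|,\|\vb{x}^{d}_{ij}\|\leq r$. Both conditions therefore hold for $\sigma=1/(2c)$ and every $D\geq 2c$. Lastly, $\vb{s}_{i}(0)=\sigma\bm{\theta}_{i}(0)$ gives:
\begin{equation*}
\Delta=\frac{1}{4D}\Big(\sigma\sum_{i}\lambda_{i2}\|\bm{\theta}_{i}(0)\|^{2}+\frac{R\overline{f}^{2}}{\sigma^{2}\lambda_{L}}\Big),
\end{equation*}
so~\eqref{eq:c0} holds for large $D$.
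\end{proof}

\subsection{Delay-Free Slave Swarm}

Without delays, the swarm need not start at rest. For a tree, the next statement is~\cite[Theorem~1]{Yang2019}.

\begin{corollary}\label{cor:free}
Let $\Tb=0$, let Assumptions~\ref{a1}-\ref{a2} hold, and take $\rho$ and $\Delta$ as in Theorem~\ref{thm}. Suppose that~\eqref{eq:c0} holds with $\rb=r$, and that~\eqref{eq:cK}-\eqref{eq:cD} hold with their last sums deleted. Then $\|\vb{x}_{ij}\|<r$ on every edge along every solution.
\end{corollary}
\begin{proof}
Now $d_{ij}=0$ and $\hat{\bm{\theta}}_{i}=\bm{\theta}_{i}$. The last row of~\eqref{eq:list}, Lemma~\ref{lem:window} and the terms in $\Upsilon$ and $\Omega$ drop out of the proof of Theorem~\ref{thm}, and Assumption~\ref{a4} is not used. What remains of~\eqref{eq:energy} gives $V_{p}\leq m\psi(\hat{r})+\Delta<\psi(r)$, so no edge can reach the length $r$.
\end{proof}

\subsection{ISS Swarm Teleoperation}

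Let the state $\bm{\phi}$ stack all velocities $\vd{x}_{i}$ and one displacement $\vb{x}_{ij}$ for each edge. The following estimate gives the ISS property of~\cite[Corollary~1]{Yang2019}. As there, it concerns the initial states and forces that the connectivity theorem admits.

\begin{corollary}\label{cor:iss}
Under the hypotheses of Theorem~\ref{thm}, there are $a_{1},a_{2}>0$, independent of the solution and of $\vb{f}$, such that:
\begin{equation*}
\|\bm{\phi}(t)\|\leq\sqrt{\frac{a_{2}}{a_{1}}}\,e^{-\rho t/2}\|\bm{\phi}(0)\|+\frac{1}{\sqrt{\rho a_{1}}}\sup_{[0,t]}\|\vb{f}\|.
\end{equation*}
\end{corollary}
\begin{proof}
For $\|\vb{z}\|\leq r$, the potential lies between $P\|\vb{z}\|^{2}/R$ and $P\|\vb{z}\|^{2}/Q$, and $\|\vb{g}(\vb{z})\|\leq 2PR\|\vb{z}\|/Q^{2}$. Thus $V_{p}$ is comparable to $\sum_{\mathcal{E}}\|\vb{x}_{ij}\|^{2}$, and $\|\vb{s}_{i}-\vd{x}_{i}\|^{2}$ is at most a constant multiple of this sum. By~\ref{P1}, $a_{1}\|\bm{\phi}\|^{2}\leq V\leq a_{2}\|\bm{\phi}\|^{2}$ for some $a_{1},a_{2}>0$. Substitute in~\eqref{eq:energy} and take square roots.
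\end{proof}

Because $\mathcal{G}$ is connected, $\bm{\phi}$ controls the distance between any two slaves. With Proposition~\ref{prop} and Remark~\ref{rem:global}, Corollary~\ref{cor:iss} therefore settles the first two objectives of Problem~\ref{prob}, and Theorem~\ref{thm} settles the third.

\section{Comparison}\label{sec:comparison}

The controller~\eqref{eq:u} is the one tested experimentally in~\cite{Yang2019}, so this section compares only the proofs. Both use the power balance~\eqref{eq:power} and Young's inequality, whose weights are part of the hypotheses. Table~\ref{tab} lists the steps in which they differ.

\begin{table}[!ht]
\caption{Steps of~\cite{Yang2019} and their replacements. Equation numbers in the left column refer to~\cite{Yang2019}.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.47\columnwidth}|p{0.41\columnwidth}}
\hline
Original proof & This paper\\\hline
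Oriented tree, weighted Laplacian factorization and edge-Laplacian spectrum, (11)-(12) & Cauchy-Schwarz inequality on a connected graph, Lemma~\ref{lem:pl}\\
Separate estimates of mismatches and distortions, (16)-(20) and (35)-(36) & One secant bound, Lemma~\ref{lem:secant}, and one list of weights\\
Two Lyapunov-Krasovskii terms, their derivatives (33)-(34), and a lower bound on one of them & One telescoping inequality, Lemma~\ref{lem:window}\\
Two propositions on the potential and a separate displacement argument & One inequality for both constraints, \eqref{eq:main}\\
Gain selection, (40)-(47) & Scaling, Proposition~\ref{prop}\\
Functional bounds (48)-(51) and the ISS criterion of~\cite{Pepe2006} & Square root of~\eqref{eq:energy}\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

This paper has reproved the connectivity theorem of~\cite{Yang2019}, under its original gain conditions, by integrating one power balance with an exponential weight. The stored energy bounds the lengths of the links, and the dissipated energy bounds the motion that the delays conceal. For swarms that start at rest and strictly within range, with bounded force and delays, the proof needs neither a tree network nor time-varying gains. The constant gains of Proposition~\ref{prop} establish feasibility only. They may be large, and their effect on the responsiveness of the swarm has not been studied here.

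\end{document}
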